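# Swaying Close Elections: Logarithmic Bicriteria Guarantees on Every Friedkin–Johnsen Network with Gaussian Opinions

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign knows a social network and the private opinion of every voter. It can recruit $k$ stooges, who then hold the extreme opinion 1. Whom should it recruit to win the most votes under the Friedkin–Johnsen (FJ) dynamics? For worst-case opinions the problem is hard to approximate. We give guarantees on every network when the innate opinions are jointly Gaussian, with standard deviations small enough to keep them below 1. We count *swing voters*, whose votes are uncertain a priori.

For arbitrary correlations, our polynomial-time algorithm uses $O_\varepsilon(k\log n)$ stooges. In expectation it gains a $1-\varepsilon$ fraction of the swing votes gained by the best $k$ stooges for the realized opinions, up to a negligible additive term. Under the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no constant can replace the logarithm.

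For nonnegative correlations we also treat flipping the election. Except with probability $\varepsilon$, the algorithm wins whenever $k$ stooges can win by an $\varepsilon$ fraction of the typical margin. The same holds for $O_\varepsilon(k^2\log n)$ stooges chosen without seeing any opinion, and the exponent 2 is optimal.

## 1 Introduction

Ristache, Spaeh and Tsourakakis [RST25] asked whether a few stooges can reverse an election that polls at 50.1% against 49.9%. They modeled this as moving the median of the FJ equilibrium, proved that the median cannot be approximately maximized, and designed heuristics that succeed in experiments.

This leaves a defender with two questions. Does computational hardness protect a close election? And how much protection comes from keeping opinions private?

The hard instances prescribe every opinion exactly. We keep the network adversarial and draw the opinions at random. The benchmark remains the optimum for the opinions actually drawn, so it can exploit every accidental near-tie.

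> **Problem 1 (Informal Statement).** Given any FJ network and a random draw of innate opinions, find few stooges that do nearly as well as the best $k$ stooges for that draw.

The obstacle is correlation. Even for independent innate opinions, the dynamics couple the voters, and a constant fraction of them may move together. The vote count then does not concentrate, and good stooges for one draw may be useless for another.

Our stooges hold opinion 1, as in [GTT13, SKKL23], whereas those of [RST25] only change their resistance. Section 3 compares the two. For Gaussian opinions satisfying the range condition (2), and counting swing voters, we prove the following.

- **Maximizing votes.** For arbitrary correlations, an annealed greedy algorithm with $O(\varepsilon^{-4}k\log n)$ stooges obtains a $1-\varepsilon$ fraction of the expected optimal gain, up to an additive $O(n^{-3})$ (Theorem 2).
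- **Flipping the median.** For nonnegative correlations, $O(\varepsilon^{-10}k\log n)$ stooges win whenever $k$ stooges can win by an $\varepsilon$ fraction of the typical margin, except with probability $\varepsilon$ (Theorem 3).
- **The value of private opinions.** In the same setting, a campaign that sees no opinions achieves this with $O(\varepsilon^{-10}k^2\log n)$ stooges. On some networks it needs $\Omega(k^2)$ (Theorem 4).
- **Hardness.** Under the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, constant overspending cannot secure a constant fraction of the optimum (Theorem 1).

## 2 Related work

**The Friedkin–Johnsen model.** Let $V$ be a set of $n$ voters and $W$ a row-stochastic matrix. Let $A=\mathrm{Diag}(\alpha)$ hold the resistances $\alpha\in[0,1]^n$, and let $s$ be the innate opinions. The FJ dynamics [FJ90] are $x(t+1)=As+(I-A)Wx(t)$. We assume only that every voter can reach a voter of positive resistance. The equilibrium is then

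$$x=(I-(I-A)W)^{-1}As. \tag{1}$$

**Optimizing objectives within the model.** Gionis, Terzi and Tsaparas [GTT13] used absorbing random walks to show that the sum of opinions is submodular in the set of stooges. Lemma 1 uses their argument. Saha et al. [SKKL23] count votes at a finite time horizon. They show that this objective is not submodular and obtain an instance-dependent approximation ratio.

The median was studied in [RST25] for resistance changes and by Biondi et al. [BBPC26] for edge additions. For general networks, both give hardness results and heuristics. Our smoothed objective is a relative of the sigmoid objective of [RST25]. Tu, Neumann and Gionis [TNG23] study attackers who do not know the opinions and aim to increase discord.

**Random thresholds.** Kempe, Kleinberg and Tardos [KKT03] showed that independent uniform thresholds make the expected spread of influence submodular. Wilder and Vorobeychik [WV18] study elections under random cascades. In both works the algorithm and the optimum choose before the randomness is drawn. Our optimum chooses afterwards, and Theorem 4(b) shows that the difference can be polynomial. Our way of revealing the opinions is the Gaussian case of Eldan's stochastic localization [Eld13].

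## 3 Proposed methods

Recruiting a set $T$ sets $s_v=\alpha_v=1$ for all $v\in T$. Write $x_u(T;y)$ for the resulting equilibrium opinion of $u$ when the innate opinions are $y$, and let $x_u(T)=x_u(T;s)$. Voter $u$ supports the campaign if $x_u(T)>\theta:=1/2$.

**Opinions.** We assume $s\sim\mathcal N(\bar s,\Sigma)$ with known $\bar s\in[0,1]^n$ and $\Sigma$, subject to the *range condition*

$$\sqrt{\Sigma_{vv}}\le\kappa\,(1-\bar s_v)\quad\text{for all }v,\qquad \kappa=\frac1{16\sqrt{\ln n}}. \tag{2}$$

This keeps all opinions at most 1 with high probability. It does not restrict the correlations. For a fixed set $T$, let $\mu_u(T)$ and $\sigma_u(T)$ be the mean and standard deviation of $x_u(T)$.

**Swing voters.** Fix a constant $b\ge1$. The set of swing voters is

$$S=\{u:\ \sigma_u(\emptyset)>0,\ \ |\mu_u(\emptyset)-\theta|\le b\,\sigma_u(\emptyset)\},$$

which we assume nonempty. For example, take i.i.d. opinions with standard deviation $\zeta>0$. If their mean is $\theta$, then $S=V$ on every network. If all resistances are at least $1/2$, then $\sigma_u(\emptyset)\ge\zeta/2$, so a mean within $b\zeta/2$ of $\theta$ suffices.

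Let $N(T)=|\{u\in S:x_u(T)>\theta\}|$.

> **Problem 2 (Maximizing the Votes).** Given the network, $\bar s$, $\Sigma$, a budget $k$ and the draw $s$, choose stooges $H$ to maximize the gain $N(H)-N(\emptyset)$. The benchmark is
> $$\mathrm{OPT}_k=\mathbb E\max_{|T|\le k}\big(N(T)-N(\emptyset)\big).$$

> **Problem 3 (Flipping the Election).** Given a quota $q$, find a small set $H$ with $N(H)>q$. For $S=V$ and $q=n/2$, this moves the median above $\theta$.

**Other kinds of stooges.** When all opinions are at most 1, no change of resistances on $T$ raises an opinion above $x_u(T)$. Our benchmark therefore dominates the attacker of [RST25], but our algorithm also uses the stronger stooges. We do not approximate the general resistance-only problem.

Our positive results do extend, with the same proofs, to two variants.

1. The stooges must come from a prescribed set of candidates. If the candidates have innate opinion identically 1, recruiting is purely a change of resistance.
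2. Recruiting $v$ only adds a fixed nonnegative amount to $s_v$. Here (2) is not needed.

Throughout, $n$ is sufficiently large, $1\le k\le n$ and $\varepsilon\in[1/n,1/2]$. Outside Appendix D, the constants $c,C$ and those in $O(\cdot)$ depend only on $b$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 3.1 Hardness of Problem 2

With worst-case opinions, maximizing the number of votes contains Densest $k$-Subgraph. Represent each vertex by a voter with resistance 1 and opinion 0. Represent each edge by many voters who average its two endpoints. They cross $\theta$ when both endpoints are stooges, and one endpoint is not enough.

Under the Exponential Time Hypothesis, this excludes a ratio of $n^{1/(\log\log n)^{c}}$ for some constant $c$ [Man17]. Overspending by a factor $\beta$ increases the number of spanned edges by only $O(\beta^2)$, so polylogarithmic overspending does not help.

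Some hardness survives for random opinions.

**Theorem 1.** *Assume the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every constant $\beta\ge1$, no randomized polynomial-time algorithm chooses at most $\beta k$ stooges with expected gain at least $\mathrm{OPT}_k/\beta-1$ on all instances. This holds even for i.i.d. Gaussian opinions satisfying (2), with $S=V$.*

The proof is in Appendix D.

### 3.2 Annealed Greedy

Greedy selection on the true opinions can stall, since no single stooge may flip any neighbor. Greedy selection on the prior overlooks the near-ties of the draw. Our algorithm passes gradually from the second to the first. It hides $s$ from itself behind noise, and halves the noise in each round.

In round $j$ it holds a noisy copy $y_j$ of $s$ and greedily increases

$$f_j(H)=\sum_{u\in S}\Phi\!\left(\frac{x_u(H;y_j)-\theta}{2^{-j}\sigma_u(H)}\right).$$

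A term with $\sigma_u(H)=0$ is the indicator of $x_u(H;y_j)>\theta$.

> **Algorithm 1: Annealed Greedy$(B,J)$**
> 1. If $B\ge n$, return $V$. Otherwise set $H\gets\emptyset$ and $y_0\gets\bar s$.
> 2. For $j=0,\dots,J$:
>    - If $j>0$, draw a fresh $\xi_j\sim\mathcal N(0,\tfrac34\,4^{-j}\Sigma)$ and set $y_j\gets s+\tfrac14(y_{j-1}-s)+\xi_j$.
>    - Repeat $B$ times: add to $H$ a node that increases $f_j(H)$ the most, or none if no node increases it.
> 3. Return $H$.

Ties are broken by a fixed rule. Unless stated otherwise, $J=\lceil4\log_2n\rceil$.

**Theorem 2.** *Consider any network and any Gaussian opinions satisfying (2).*

*(a) For a suitable $B=O(\varepsilon^{-4}k)$, Algorithm 1 returns $O(\varepsilon^{-4}k\log n)$ stooges with*
$$\mathbb E[N(H)-N(\emptyset)]\ge(1-\varepsilon)\,\mathrm{OPT}_k-O(n^{-3}).$$

*(b) If $k\ge J+1$, then $B=\lfloor k/(J+1)\rfloor$ gives at most $k$ stooges with expected gain at least $c\,\mathrm{OPT}_k/\log n-O(n^{-3})$.*

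The proof, in Appendix A, fixes the true opinions and follows one voter whom the optimum wins. Her distance to the threshold, in units of the current noise, can at most double in each round. A potential function shows that it is unlikely to become large unless she looks undecided along the way. While she looks undecided, she adds to the marginal values of the optimal stooges, and the greedy rule bounds those values. Since voters are treated one at a time, their correlations play no role.

**Complexity.** One evaluation of $f_j$ takes $O(n^3)$ operations, so each greedy step takes $O(n^4)$. We count real arithmetic, Gaussian sampling and evaluating $\Phi$ as single operations.

### 3.3 Flipping the Median

Define the *typical margin* $\Lambda$ by $\Lambda^2=\mathbb E(N(\emptyset)-q)^2$. Say that $H$ *fails against budget $k$* if

$$\max_{|T|\le k}N(T)\ge q+\varepsilon\Lambda\qquad\text{and}\qquad N(H)\le q .$$

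**Theorem 3.** *Assume (2) and that all entries of $\Sigma$ are nonnegative. On every network, Algorithm 1 with a suitable $B$ returns $O(\varepsilon^{-10}k\log n)$ stooges that fail against budget $k$ with probability at most $\varepsilon$.*

The proof is in Appendix B. The campaign need not know $k$. It can try $k=1,2,4,\dots$ and keep the first set that wins on the true opinions.

### 3.4 Swaying without Seeing the Opinions

With $J=0$, Algorithm 1 never reads $s$. The next theorem shows that, under our assumptions, keeping opinions private at most squares the cost of an attack, up to a factor $O_\varepsilon(\log n)$.

**Theorem 4.** *(a) Under the assumptions of Theorem 3, Algorithm 1 with $J=0$ and a suitable $B$ returns a fixed set of $O(\varepsilon^{-10}k^2\log n)$ stooges that fails against budget $k$ with probability at most $\varepsilon$.*

*(b) For every large $k$ there is an instance with $n=k^{O(1)}$, i.i.d. Gaussian opinions satisfying (2), $S=V$ and $q=n/2$, with the following property. With probability at least $0.99$, some $k$ stooges achieve $N(T)\ge q+\Lambda$. Yet every fixed set of at most $ck^2$ stooges wins with probability at most $0.6$.*

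The proof is in Appendix C.

## 4 Conclusion

For swing voters with Gaussian opinions, an efficient attacker can nearly match the optimal expected gain on any network by overspending a logarithmic factor. With nonnegative correlations and a small slack in the winning margin, privacy imposes at most a near-quadratic cost, and sometimes a quadratic one. Our results are theoretical, and we have not optimized the constants or the powers of $\varepsilon$.

Several questions remain. Is the right overhead $\log n$, or a more slowly growing function? Do the guarantees hold for uniform opinions, or for arbitrary resistance changes? Can the slack $\varepsilon\Lambda$ be removed?

## A Analysis of Annealed Greedy

### A.1 Setup

Let $y(t)$, $0\le t\le1$, be a Brownian motion with covariance $\Sigma$ per unit time, with $y(0)=\bar s$ and $y(1)=s$. Put $t_j=1-4^{-j}$. The update in Algorithm 1 is the transition of the Brownian bridge, so we may take $y_j=y(t_j)$.

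Let $\mathcal F(t)$ be the natural filtration and $\mathcal F_j=\mathcal F(t_j)$. Given $\mathcal F(t)$, the vector $s$ has law $\mathcal N(y(t),(1-t)\Sigma)$. Hence
$$f_j(K)=\mathbb E[N(K)\mid\mathcal F_j]$$
for every $\mathcal F_j$-measurable set $K$. This includes every set that the algorithm holds up to the end of round $j$. For a random set $K$, the symbols $\mu_u(K)$ and $\sigma_u(K)$ denote the deterministic functions $\mu_u,\sigma_u$ evaluated at $K$.

Define
$$\Omega=\{y:\ |y_v-\bar s_v|\le(1-\bar s_v)/2\text{ for all }v\}.$$
By (2), each of $s,y_0,\dots,y_J$ lies outside $\Omega$ with probability at most $2n^{-31}$. Write $\omega_j=\Pr[s\notin\Omega\mid\mathcal F_j]$.

**Lemma 1.** *Each $\mu_u$ is monotone and submodular. Let $K\subseteq K'$ and $d=\mu_u(K')-\mu_u(K)$. Then:*

*(a) $d/2\le x_u(K';y)-x_u(K;y)\le3d/2$ for all $y\in\Omega$.*

*(b) $|\sigma_u(K')-\sigma_u(K)|\le\kappa d$.*

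*(c) If $\Sigma$ has nonnegative entries, then $0\le\mathrm{Cov}(x_u(K),x_v(K))\le\mathrm{Cov}(x_u(\emptyset),x_v(\emptyset))$.*

*Proof.* Run a walk from $u$ that, at $v$, is absorbed with probability $\alpha_v$ and otherwise moves according to $W$. Let $p^K_{uv}$ be the probability that it is absorbed at $v$ without ever visiting $K$. Then
$$1-x_u(K;y)=\sum_vp^K_{uv}(1-y_v).$$
The indicator that a fixed path avoids $K$ is nonincreasing and supermodular in $K$. This gives the first claim and (c).

The difference $x_u(K';y)-x_u(K;y)$ is a nonnegative combination of the numbers $1-y_v$. This gives (a). By (2) and the triangle inequality, its standard deviation at $y=s$ is at most $\kappa d$, which gives (b). ∎

For the additive variant of Section 3, Lemma 1 is immediate with $\Omega=\mathbb R^n$. The proofs of the positive results use the dynamics only through this lemma and the fact that $x_u(K;y)$ is affine in $y$.

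We use a parameter $\delta\le\delta_0:=\Phi(-b)/2\le1/4$. In each application, either $\delta=\delta_0$ or $B\ge\delta^{-4}$. If $B\ge n$, the output is optimal whenever $s\in\Omega$, and the guarantees are immediate. So assume $B<n$ and $\delta\ge1/n$.

**Lemma 2.** *Fix $u\in S$ and a set $K$, and let $r=\Pr[x_u(K)\le\theta]$.*

*(a) If $r\le\delta$, then $r\le C\delta\Pr[x_u(\emptyset)\le\theta<x_u(K)]$.*

*(b) If $r>\delta$, then $\sigma:=\sigma_u(K)$ lies in $[\frac12\sigma_u(\emptyset),\frac32\sigma_u(\emptyset)]$, and $w:=(\theta-\mu_u(K))/\sigma$ lies in $[-\sqrt{2\ln(1/\delta)},\,2b]$. Moreover, for all $d\ge0$,*
$$\Pr[x_u(K)\le\theta<x_u(K)+d/2]\ge c\,\delta\min(1,d/\sigma).$$

*Proof.* In (a), the probability on the right is at least $\Phi(-b)-\delta\ge\delta_0$.

For (b), write $\sigma^\circ=\sigma_u(\emptyset)$ and $d_0=\mu_u(K)-\mu_u(\emptyset)$. The Gaussian tail bound gives $\mu_u(K)-\theta\le\sigma\sqrt{2\ln(1/\delta)}$. By Lemma 1(b),
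$$d_0\le b\sigma^\circ+(\sigma^\circ+\kappa d_0)\sqrt{2\ln n}.$$
Since $\kappa\sqrt{2\ln n}<0.09$, we get $\kappa d_0\le\sigma^\circ/2$ for large $n$. This proves the bounds on $\sigma$. Also $\theta-\mu_u(K)\le b\sigma^\circ\le2b\sigma$, so $w\le 2b$.

With $z=d/(2\sigma)$, the last probability equals $r\,(1-\Phi(w-z)/\Phi(w))$. By log-concavity of $\Phi$, this is at least
$$r\,\big(1-\Phi(2b-z)/\Phi(2b)\big)\ge c\,\delta\min(1,z).\qquad∎$$

### A.2 What the greedy rule guarantees

Let $H_j$ be the set after round $j$, with $H_{-1}=\emptyset$. Put
$$\Delta_j=f_j(H_j)-f_j(H_{j-1})\ge0,\qquad G_j=f_j(H_j)-f_j(\emptyset).$$
Let $K_j$ be the set held just before the step of round $j$ with the smallest increment. No single node increases $f_j(K_j)$ by more than $\Delta_j/B$. We have $K_0\subseteq\dots\subseteq K_J\subseteq H$. The set $K_j$ is $\mathcal F_j$-measurable, and $K_0$ is deterministic.

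Let $T=T(s)$ maximize $N$ among sets of at most $k$ nodes. Call $u\in S$ *missed* if $x_u(K_J)\le\theta<x_u(T)$, and let $M$ be the number of missed voters. By monotonicity,
$$N(T)-N(H)\le M\qquad\text{when }s\in\Omega. \tag{3}$$

With $d_{u,j}(v)=\mu_u(K_j\cup\{v\})-\mu_u(K_j)$, define
$$\pi_{u,j}(v)=\Pr\big[x_u(K_j)\le\theta<x_u(K_j)+d_{u,j}(v)/2\ \big|\ \mathcal F_j\big],$$
$$c_{u,j}=\sum_{v\in T}\pi_{u,j}(v),\qquad g_{u,j}=\Pr\big[x_u(\emptyset)\le\theta<x_u(K_j)\ \big|\ \mathcal F_j\big].$$
By Lemma 1(a), adding $v$ to $K_j$ raises the term of $u$ in $f_j$ by at least $\pi_{u,j}(v)-\omega_j$. Likewise, passing from $\emptyset$ to $K_j$ raises it by at least $g_{u,j}-\omega_j$. Therefore
$$\sum_{u\in S}\pi_{u,j}(v)\le\frac{\Delta_j}B+n\omega_j\ \ \text{ for every }v,\qquad\sum_{u\in S}g_{u,j}\le G_j+n\omega_j. \tag{4}$$
The first bound holds for all nodes simultaneously. So $\sum_uc_{u,j}\le k(\Delta_j/B+n\omega_j)$, even though $T$ depends on $s$.

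### A.3 Following one voter

Appendix B needs to stop the analysis early. For this purpose, let $a_0\ge\dots\ge a_J$ be any $\{0,1\}$-valued random variables such that $a_j$ is $\mathcal F_j$-measurable.

**Lemma 3.** *For every $u\in S$,*
$$\Pr[u\text{ missed},\,a_J=1]\le\frac C{\delta^3}\sum_{j=0}^J\mathbb E[a_jc_{u,j}]+C\delta\,\mathbb E[a_0g_{u,0}+a_Jg_{u,J}]+O(n^{-4}).$$

*Proof.* Since $a_0$ is deterministic, we may assume $a_0=1$. If $\Pr[x_u(K_0)\le\theta]\le\delta$, the claim follows from monotonicity and Lemma 2(a). So assume that Lemma 2(b) applies to $K_0$.

Put $\sigma=\sigma_u(K_0)$ and $h_j=2^{-j}\sigma$. Define the scaled margin, the scaled error and the potential:
$$\rho_j=\frac{\theta-x_u(K_j;s)}{h_j},\qquad e_j=\frac{x_u(K_j;y_j)-x_u(K_j;s)}{h_j},\qquad U_j=\rho_j(1+e_j^2).$$
Let $O_j$ be the event that all of the following hold:

- $a_j=1$ and $s,y_0,\dots,y_j\in\Omega$;
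- $x_u(T)>\theta$ and $\rho_j\ge0$;
- $U_i<\delta$ for all $i<j$.

Let $Q_j=O_j\cap\{U_j<\delta\}$. Both events are determined by $s$ and $\mathcal F_j$. By monotonicity, $O_{j+1}\subseteq Q_j$.

Suppose that $u$ is missed, $a_J=1$, and $s,y_0,\dots,y_J\in\Omega$. Then either $O_j\setminus Q_j$ occurs for some $j$, or $Q_J$ occurs. Steps 2 and 3 bound the first alternative, and Step 4 bounds the second.

*Step 1: two facts on $O_j$.* We have $x_u(K_j\cup T)\ge x_u(T)>\theta$. Lemma 1(a) and submodularity give
$$\sum_{v\in T}d_{u,j}(v)\ge\tfrac23\rho_jh_j. \tag{5}$$
For $j\ge1$ we also have $x_u(K_j)-x_u(K_0)\le\rho_0\sigma<\delta\sigma$. Hence $\mu_u(K_j)-\mu_u(K_0)\le2\delta\sigma$, and Lemma 1(b) gives
$$0.9\,\sigma\le\sigma_u(K_j)\le1.1\,\sigma. \tag{6}$$
This also holds for $j=0$.

*Step 2: the drift of the potential.* Let
$$e'=\frac{x_u(K_j;y_{j+1})-x_u(K_j;s)}{h_{j+1}}.$$
Condition on $s$ and $\mathcal F_j$, and suppose that $Q_j$ holds. By the update rule and (6), $e'$ is normal with mean $e_j/2$ and variance at most $\frac34(1.1)^2<1$.

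On $O_{j+1}$ we have $0\le\rho_{j+1}\le2\rho_j$. Passing from $K_j$ to $K_{j+1}$ raises the true opinion of $u$ by at most $\rho_jh_j\le2\delta h_{j+1}$. Its mean therefore rises by some $d\le4\delta h_{j+1}\le h_{j+1}$. The increases at $s$ and at $y_{j+1}$ both lie in $[d/2,3d/2]$, so $|e_{j+1}-e'|\le1$. Thus $1+e_{j+1}^2\le4+\frac32e'^2$.

Consequently, on $Q_j$,
$$\mathbb E[\mathbf 1_{O_{j+1}}U_{j+1}\mid s,\mathcal F_j]\le\rho_j\big(11+\tfrac34e_j^2\big)\le U_j+10\rho_j\mathbf 1[e_j^2\le40]. \tag{7}$$

Now suppose that $Q_j$ holds and $e_j^2\le40$. Given $\mathcal F_j$ alone, $x_u(K_j)$ is normal with mean $x_u(K_j;y_j)=\theta+(e_j-\rho_j)h_j$. This mean is within $7h_j$ of $\theta$, and the standard deviation lies in $[0.9h_j,1.1h_j]$. The density is therefore at least $c/h_j$ on $[\theta-h_j,\theta]$. Hence $\pi_{u,j}(v)\ge c\min(1,d_{u,j}(v)/h_j)$, and (5) gives $c_{u,j}\ge c\rho_j$. So on $Q_j$ the last term of (7) is at most $Cc_{u,j}$.

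*Step 3: telescoping.* Let $Z_j=\mathbf 1_{O_j}\min(U_j,\delta)$. Step 2 gives, for $j<J$,
$$\mathbb EZ_{j+1}\le\mathbb EZ_j-\delta\Pr[O_j\setminus Q_j]+C\,\mathbb E[a_jc_{u,j}].$$
Also $\mathbb EZ_J\ge\delta\Pr[O_J\setminus Q_J]$.

To bound $Z_0$, note that $e_0=\rho_0-w$, with $w$ as in Lemma 2(b). On $O_0$ we therefore have $Z_0\le C\ln(1/\delta)\min(1,\rho_0)$. On the same event, Lemma 2(b) and (5) give $c_{u,0}\ge c\,\delta\min(1,\rho_0)$. Hence $Z_0\le C\delta^{-2}c_{u,0}$. Summing over $j$ yields
$$\sum_{j=0}^J\Pr[O_j\setminus Q_j]\le C\delta^{-3}\sum_{j=0}^J\mathbb E[a_jc_{u,j}].$$

*Step 4: near misses.* It remains to bound $\Pr[Q_J]$. The following quantities are $\mathcal F_J$-measurable:
$$D=\mu_u(K_J)-\mu_u(\emptyset),\qquad z=\frac{\theta-x_u(K_J;y_J)}{h_J}=\rho_J-e_J,\qquad\ell=\frac1{1+z^2}.$$

If $Q_J$ holds and $D\le2h_J$, then $0\le\theta-x_u(\emptyset)\le4h_J\le6\cdot2^{-J}\sigma_u(\emptyset)$. This has probability $O(n^{-4})$.

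Otherwise, condition on $\mathcal F_J$, and suppose that $D>2h_J$, $a_J=1$ and (6) holds for $j=J$. Then $\rho_J$ is normal with mean $z$ and standard deviation in $[0.9,1.1]$. Since $\ell\le1$ and $|z|\ell\le1/2$, its density varies by a bounded factor on $[-\ell,\ell]$.

On $Q_J$ we have $|z|\le|e_J|+1$, so $1+z^2\le3(1+e_J^2)$. Hence $\rho_J\in[0,3\delta\ell]$. On the other hand, if $\rho_J\in[-\ell,0)$ and $s\in\Omega$, then
$$x_u(\emptyset)\le x_u(K_J)-D/2<\theta<x_u(K_J).$$
Comparing the two intervals,
$$\Pr[Q_J\mid\mathcal F_J]\le C\delta\Pr\big[\rho_J\in[-\ell,0)\mid\mathcal F_J\big]\le C\delta\,(g_{u,J}+\omega_J).$$
Thus $\Pr[Q_J]\le C\delta\,\mathbb E[a_Jg_{u,J}]+O(n^{-4})$. ∎

Summing Lemma 3 over $u$ and applying (4) gives
$$\mathbb E[a_JM]\le\frac{Ck}{\delta^3B}\,\mathbb E\sum_ja_j\Delta_j+C\delta\,\mathbb E[a_0G_0+a_JG_J]+O(n^{-3}). \tag{8}$$

**Proof of Theorem 2.** Take all $a_j=1$ and let $\Gamma=\mathbb E[N(H)-N(\emptyset)]$. Since $\mathbb E\Delta_j=\mathbb E[N(H_j)-N(H_{j-1})]$, we have
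$$\Gamma=\mathbb E\sum_j\Delta_j=\mathbb EG_J\ge G_0.$$
By (3) and (8),
$$\mathrm{OPT}_k\le\Big(1+C\delta+\frac{Ck}{\delta^3B}\Big)\Gamma+O(n^{-3}).$$
For (a), take $\delta=c\varepsilon$ and $B=\lceil k/\delta^4\rceil$. For (b), take $\delta=\delta_0$. ∎

## B Flipping the Median

In this appendix and the next, $\Sigma$ has nonnegative entries. For $u,v\in S$, let $R_{uv}\ge0$ be the correlation of $x_u(\emptyset)$ and $x_v(\emptyset)$.

We use Gebelein's inequality [Geb41]: if $X,X'$ are jointly normal with correlation $r$, then square-integrable functions $f(X)$ and $f'(X')$ have correlation at most $|r|$.

**Lemma 4.** *(a) $\sum_{u,v\in S}R_{uv}\le C\Lambda^2$. In particular, $\Lambda\ge c$.*

*(b) Let $\tau\le t_J$ be a stopping time and let $K\subseteq H$ be $\mathcal F(\tau)$-measurable. For every $L>0$,*
$$\Pr\Big[\mathbb E[N(K)-N(\emptyset)\mid\mathcal F(\tau)]\ge L\Lambda\ \text{ and }\ N(H)\le q\Big]\le C/L^2+2n^{-31}.$$

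*Proof.* (a) Write $X_u=(x_u(\emptyset)-\mu_u(\emptyset))/\sigma_u(\emptyset)$. The vote of $u$ is $\mathbf 1[X_u>w_u]$ for some $|w_u|\le b$. Its orthogonal projection onto the centered linear functions of $s$ is $\varphi(w_u)X_u$. Therefore
$$\Lambda^2\ge\mathrm{Var}\,N(\emptyset)\ge\mathrm{Var}\sum_{u\in S}\varphi(w_u)X_u\ge\varphi(b)^2\sum_{u,v\in S}R_{uv}.$$

(b) We first show that $\mathbb E\,\mathrm{Var}(N(K)\mid\mathcal F(\tau))\le C\Lambda^2$. Split $S$ according to whether $\sigma_u(K)\ge\sigma_u(\emptyset)/2$.

Conditioning on $\mathcal F(\tau)$ only rescales $\Sigma$. By Lemma 1(c), opinions in the first group have conditional correlations in $[0,4R_{uv}]$. By Gebelein's inequality and (a), the votes of this group have conditional variance at most $C\Lambda^2$.

For a voter in the second group, Lemma 1(a) and (b) give $x_u(K)\ge x_u(\emptyset)+4\sigma_u(\emptyset)\sqrt{\ln n}$ when $s\in\Omega$. With probability $1-O(n^{-6})$, we have $s\in\Omega$ and the right side exceeds $\theta$ for all $u\in S$. Then the whole second group supports the campaign. Its votes thus have expected conditional variance $O(n^{-4})$.

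This proves the variance bound, which also applies to the empty set. Now suppose $s\in\Omega$ and $N(H)\le q$. Then either $N(\emptyset)\le q-L\Lambda/2$ or $N(K)-N(\emptyset)<L\Lambda/2$. The first event has probability at most $4/L^2$. By the conditional Chebyshev inequality, the second occurs together with a conditional mean of at least $L\Lambda$ with probability at most $C/L^2$. ∎

**Proof of Theorem 3.** For $t\le t_J$, let $H(t)=H_j$, where $j$ is largest with $t_j\le t$. Define
$$G(t)=\mathbb E[N(H(t))-N(\emptyset)\mid\mathcal F(t)],\qquad G(0^-)=0.$$
This process is right-continuous and jumps by $\Delta_j$ at $t_j$. The process $G(t)-\sum_{t_j\le t}\Delta_j$ is a bounded continuous martingale starting at 0.

Let $\tau$ be the first time at which $G(t)\ge L\Lambda$, or $\infty$ if there is none. Put $a_j=\mathbf 1[\tau>t_j]$. At time $\min(\tau,t_J)$, the martingale equals

- $G(\tau^-)-\sum_ja_j\Delta_j$ if $\tau\le t_J$, and
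- $G(t_J)-\sum_ja_j\Delta_j$ otherwise.

In both cases the first term is at most $L\Lambda$. Optional stopping gives $\mathbb E\sum_ja_j\Delta_j\le L\Lambda$. Also $a_jG_j\le L\Lambda$ for every $j$. With $B=\lceil k/\delta^4\rceil$, inequality (8) becomes
$$\mathbb E[a_JM]\le C\delta L\Lambda+O(n^{-3}).$$

If $H$ fails and $s\in\Omega$, then $M\ge\varepsilon\Lambda$ by (3). We apply Markov's inequality to failures with $a_J=1$. To failures with $a_J=0$ we apply Lemma 4(b) at time $\min(\tau,t_J)$. The failure probability is at most
$$\frac{C\delta L}{\varepsilon}+\frac C{L^2}+O(n^{-2}). \tag{9}$$
Take $L=C'\varepsilon^{-1/2}$ with $C'$ large, and then $\delta=c'\varepsilon^{5/2}$ with $c'$ small. Then (9) is at most $\varepsilon$, and $B=O(\varepsilon^{-10}k)$. ∎

## C Swaying without Seeing the Opinions

We use the following case of [CDP15, Theorem 1(i)]. Let $X$ be a Gaussian vector with unit variances and covariance matrix $R\preceq pI$. Then for nonnegative measurable functions $F_i$,
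$$\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb EF_i(X_i)^p\big)^{1/p}. \tag{10}$$

**Proof of Theorem 4(a).** Choose $L$ and $\delta$ as in the previous proof. Put $J=0$, $B=\lceil k^2\ln n/\delta^4\rceil$ and $K=K_0$. If $G_0\ge L\Lambda$, then Lemma 4(b) with $\tau=0$ finishes the proof. So assume $\Delta_0=G_0<L\Lambda$. It suffices to show $\mathbb EM\le C\delta L\Lambda$, since (3) and Markov's inequality then give (9).

By Lemma 2(a) and (4), the voters with $\Pr[x_u(K)\le\theta]\le\delta$ contribute at most $C\delta L\Lambda$ to $\mathbb EM$. Let $S'$ be the remaining swing voters. For $u\in S'$ put
$$\rho_u=\frac{\theta-x_u(K)}{\sigma_u(K)},\qquad\gamma_{uv}=\min\Big(1,\frac{d_{u,0}(v)}{\sigma_u(K)}\Big).$$
By Lemma 2(b) and (4), every node $v$ satisfies
$$\sum_{u\in S'}\gamma_{uv}\le\lambda:=\frac{CL\Lambda}{\delta B}.$$

For a set $T'$, let $E_u(T')$ be the event
$$0\le\rho_u\le\frac32\sum_{v\in T'}\frac{d_{u,0}(v)}{\sigma_u(K)}.$$
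If $s\in\Omega$ and $u$ is missed, then $E_u(T)$ holds by Lemma 1. The density of $\rho_u$ is at most $0.4$, so $\Pr[E_u(T')]\le\sum_{v\in T'}\gamma_{uv}$ for fixed $T'$.

Put $p=\delta\Lambda/(k\ln n)$. Call $u\in S'$ *heavy* if its row in the correlation matrix of $(\rho_u)_{u\in S'}$ sums to more than $p$, and *light* otherwise. By Lemmas 1(c) and 2(b), these correlations lie in $[0,4R_{uv}]$. By Lemma 4(a), there are at most $C\Lambda^2/p$ heavy voters.

*Heavy voters.* Let $\eta=\delta^2/(k\ln n)$. The expected number of heavy voters with $0\le\rho_u\le\eta$ is at most $C\eta\Lambda^2/p=C\delta\Lambda$. Any voter with $\rho_u>\eta$ and $E_u(T)$ has $\sum_{v\in T}\gamma_{uv}\ge2\eta/3$. There are at most $3k\lambda/(2\eta)\le C\delta L\Lambda$ such voters.

*Light voters.* Their correlation matrix is symmetric and nonnegative, with row sums at most $p$. It is therefore $\preceq pI$. Let $X(T')$ count the light voters for which $E_u(T')$ holds. For fixed $T'$ with $|T'|\le k$, inequality (10) gives
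$$\mathbb Ee^{X(T')/p}\le\prod_{u\text{ light}}\big(1+(e-1)\Pr[E_u(T')]\big)^{1/p}\le e^{2k\lambda/p}.$$
There are at most $(n+1)^k$ such sets. By Jensen's inequality,
$$\mathbb E\max_{|T'|\le k}X(T')\le pk\ln(n+1)+2k\lambda\le C\delta L\Lambda.$$

Adding these contributions, and at most $2n^{-30}$ for $s\notin\Omega$, gives the bound on $\mathbb EM$. ∎

**Proof of Theorem 4(b).** Take $D=\lceil k^2/400\rceil$ disjoint districts. Each has $k^4$ sources of resistance 1, and $F=k^7$ followers of resistance 0 who average those sources. The opinions are i.i.d. normal with mean $1/2$ and standard deviation $1/(8000k)$. For large $k$, condition (2) holds and $S=V$.

For $s\in\Omega$, recruiting one source raises its district's average by between $2000/k$ and $6000/k$ standard deviations of that average. Without stooges, the number $Y$ of supporting districts has law $\mathrm{Bin}(D,1/2)$. All sources together cast $o(F)$ votes, so $\Lambda=(1+o(1))Fk/40$.

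The number of districts lost by less than $2000/k$ standard deviations is binomial with mean at least $1.9k$. With probability $1-o(1)$ there are at least $k$ of them, and an informed campaign flips $k$ with one stooge each. By Chebyshev's inequality, $Y\ge D/2-k/2$ with probability at least $0.997$. Together these events give $N(T)\ge n/2+\Lambda$.

Now fix a set of at most $ck^2$ stooges. Their own votes number $o(F)$. On $s\in\Omega$ they flip at most $2400ck$ districts in expectation. For small $c$, they flip $k/1000$ or more with probability at most $0.05$. Otherwise, winning requires $Y\ge D/2-k/1000-1$. This has probability $\Phi(0.04)+o(1)<0.52$. ∎

## D Hardness

The Small-Set Expansion Hypothesis [RS10] states that for every $\eta>0$ there is $\gamma>0$ with the following property. Given a $d$-regular graph on $m$ vertices, and writing $k=\gamma m$, it is NP-hard to distinguish these cases:

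- **Yes:** some $k$ vertices span at least $(1-\eta)dk/2$ edges.
- **No:** every $k$ vertices span at most $\eta dk/2$ edges.

**Proof of Theorem 1.** We may assume that $\beta$ is an integer. Put
$$L=200\beta^2,\qquad\eta=\frac1{L\,16^L\beta^2},\qquad\epsilon_\ell=16^{-\ell}\ \ (1\le\ell\le L).$$
These are constants, as is the corresponding $\gamma$. Asymptotics refer to $m\to\infty$.

*Construction.* Let $h=m^{-4}$. All innate opinions are i.i.d. normal with mean $1/2-h/2$ and standard deviation $1/m$. Create two pools $P$ and $P'$ of voters with resistance 1, of sizes $m^6$ and $m^{12}$. The average over $P$ is $1/2+h(g-1/2)$ for a standard normal $g$. The average over $P'$ is $1/2-h/2+o(h)$ with probability $1-o(1)$.

All other voters have resistance 0. For each multiple $a$ of $\epsilon_L$ in $[1/2,3/4]$, add the following.

- For each vertex $i$, add a *relay* $(a,i)$ that averages $P$.
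- For each level $\ell$ and edge $\{i,i'\}$, add $m$ *edge voters*. Let $t=1/(2(a+3\epsilon_\ell))\in[1/2,1]$ and $w=4\epsilon_\ell th$. Each edge voter puts weight $w$ on each of $(a,i)$ and $(a,i')$. It spreads weight $t-2w$ evenly over $P$ and weight $1-t$ evenly over $P'$.

The network has polynomial size and satisfies (2). Every equilibrium opinion has mean $\theta-h/2$ and standard deviation at least $h/2$, so $S=V$.

*Effect of the stooges.* Consider any set of at most $\beta k$ stooges. With probability $1-o(1)$, the estimates below hold uniformly over all such sets. Stooges in the pools move the pool averages by $o(h)$. Take an edge voter who is not a stooge, and let $r\in\{0,1,2\}$ be the number of her relays that are stooges. Her opinion is
$$\theta+th\,\big(g-a-(3-2r)\epsilon_\ell+o(1)\big).$$
There are only constantly many breakpoints for $g$. So, outside an event of probability $o(1)$, her vote is gained exactly in these cases:

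- $r=1$ and $g-a\in(\epsilon_\ell,3\epsilon_\ell]$;
- $r=2$ and $g-a\in(-\epsilon_\ell,3\epsilon_\ell]$.

Pool members, relays and the stooges themselves account for $O(m)=o(dkm)$ gained votes. On the exceptional event the gain is $O(dm^2)=O(dkm)$, which contributes $o(dkm)$ in expectation.

*Yes case.* With probability more than $0.081$ we have $g\in[1/2,3/4]$. Choose $a$ with $|g-a|\le\epsilon_L/2$, and recruit the relays $(a,i)$ for the $k$ vertices of the dense set. This gains the edge voters of its edges at all $L$ levels. Hence $\mathrm{OPT}_k\ge Ldkm/50=4\beta^2dkm$.

*No case.* The intervals $(\epsilon_\ell,3\epsilon_\ell]$ are disjoint. So each recruited relay gains voters with $r=1$ at no more than one level, for a total of at most $\beta dkm$.

By passing to a random $k$-subset, or padding to size $k$, any set of at most $\beta k$ vertices spans at most $\beta^2\eta dk$ edges. There are at most $16^L$ values of $a$. The gain from voters with $r=2$ is therefore at most $16^LL\beta^2\eta\,dkm=dkm$. Every algorithm using $\beta k$ stooges thus has expected gain at most $(2\beta+o(1))dkm$.

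An algorithm as in the theorem has expected gain at least $4\beta dkm-1$ in the Yes case. Averaging its gain over polynomially many draws of $s$ distinguishes the two cases with bounded error. Under the Small-Set Expansion Hypothesis, this implies $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
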